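# A Cubic Lower Bound for Mining Deviants under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviant is a point of a time series that is stored on its own, so that a histogram can fit the other points better. Jagadish, Koudas and Muthukrishnan find the best $\kappa$ deviants for $b$ buckets on $N$ points, under squared error, by filling a table of about $Nb\kappa$ entries. We show that when $\kappa$ may be a constant fraction of $N$, the size of this table is a barrier for every exact algorithm. Assuming the Strong Exponential Time Hypothesis, no algorithm takes time $O(N^{2+\beta-\varepsilon})$ on the instances with $b\le N^\beta$, for any $0<\beta\le1$ and $\varepsilon>0$. In particular, the general problem needs essentially cubic time. If buckets and deviants share one budget $B$, essentially quadratic time is needed.

These bounds hold even for *separated* instances, in which the deviants stand well clear of the buckets around them. We solve separated instances in $O(Nb\kappa\log^4N)$ and $O(NB\log^4N)$ arithmetic operations, respectively, so on this class the exponents are tight.

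## 1 Introduction

Whether a point of a time series is an outlier depends on its surroundings. Jagadish, Koudas and Muthukrishnan [JKM99] made this precise by asking which points should be set aside so that a histogram fits the rest best. Their dynamic program has one entry for each prefix of the series, each number of buckets and each number of deviants. With $b$ buckets and $\kappa$ deviants, their time bound is $O(N^2b\kappa^2)$.

One may hope to spend less time on each entry. But does the table need three dimensions? Could a better algorithm handle the two budgets separately, in time close to $N(b+\kappa)$? Does the problem become easy when there are few buckets, or when the deviants are gross outliers?

We answer these questions under the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$, and even if $\kappa$ is at most a small constant fraction of $N$:

- There is no $O(N^{2+\beta-\varepsilon})$ time algorithm for $b\le N^\beta$, where $0<\beta\le1$.
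- There is no $f(b)N^{2-\varepsilon}$ time algorithm, for any function $f$.
- If buckets and deviants share one budget, there is no $O(N^{2-\varepsilon})$ time algorithm.

The hard series consist of $O(\log N)$-bit integers, and their optimal deviants are separated from the surrounding buckets. For separated instances we give algorithms with matching exponents. One consequence concerns the approach of [JKM99], which solves the shared-budget problem through the problem with fixed $\kappa$. On separated instances, under SETH, the former has exponent 2 and the latter has exponent 3.

The idea behind the lower bound is that an optimal histogram can keep track of three large numbers at once. These are the position of its current boundary, the number of buckets used and the number of deviants used. We make each number account for a third of the variables of a formula.

Sections 2 and 3 give background and definitions. Section 4 turns a formula into a routing problem, and Section 5 turns the routing problem into a time series. Section 6 gives the algorithms.

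## 2 Background

Let $X=v_1\cdots v_N$ be a sequence of integers of absolute value at most $U=N^{O(1)}$. For a set $Y$ of points, let $F(Y)$ be the sum of the squared distances of their values from their mean. A *solution* removes a set of *deviants* and cuts the remaining, *kept* points into nonempty consecutive *buckets*. Its *error* is the sum of $F$ over the buckets.

Without deviants, the optimal histogram can be found in $O(N^2b)$ time [JKM+98]. Muthukrishnan, Shah and Vitter [MSV04] observed that the optimal deviants of a bucket are some of its highest and some of its lowest values, and gave streaming algorithms for near-optimal deviants. Their observation yields all single-bucket errors in $O(N^2\kappa^2)$ time, which suffices for the $O(N^2b\kappa^2)$ bound. (The single-bucket subroutine printed in [JKM99] is not always exact. On $0,1,3,3$ with one deviant, it returns $14/3$ instead of $8/3$.) Fearnhead and Rigaill [FR19] treat a version with penalties in place of budgets by maintaining lower envelopes of parabolas, a viewpoint we use in Section 6. We know of no published superlinear time lower bound for deviants.

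SETH [IP01] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in $O(2^{(1-\delta)n})$ time. Our model for lower bounds is the word RAM. We do not use the 3SUM, APSP or min-plus convolution hypotheses, which were recently refuted [AV26].

Section 4 builds on an idea of Behrend [Beh46]: by convexity, one linear equation can force many numbers to be equal. Abboud, Bringmann, Hermelin and Shabtay [ABHS19] used this idea in SETH lower bounds for Subset Sum and Bicriteria Path. Alon, Efremenko and Sudakov [AES17] used it to test equality around a cycle, with half of a string encoded as a starting point and half as a step size. We combine these two uses.

## 3 Separated Deviants: Motivation and Definitions

We study the following two problems, which are Problems 3 and 2 of [JKM99], respectively.

**Problem 1 (Optimal $\kappa$ Deviants)** *Given $X$, $b\ge1$ and $\kappa\ge1$, find the deviant set of a minimum-error solution with at most $b$ buckets and at most $\kappa$ deviants.*

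**Problem 2 (Optimal Deviant Set)** *Given $X$ and $B\le N$, find the deviant set of a minimum-error solution in which buckets and deviants number at most $B$ in total.*

On our hard instances, optimal solutions use their budgets in full. The lower bounds therefore also hold with "exactly" in place of "at most".

Consider the series $0,50,0,50,0,50,90,90$ with $b=2$ and $\kappa=3$. The first bucket can follow the zeros or the fifties. Once it has chosen, there is no doubt about which points are deviants. The difficulty lies only in the choice among interleaved signals. The next definition captures this situation.

**Definition 1** *A solution is* separated *if there is a $\tau\ge1/4$ with the following property. In every bucket, each kept point is within $\tau$ of the bucket's mean, and each deviant located between the bucket's first and last points is more than $4\tau$ from that mean. An instance is* separated *if some optimal solution is.*

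## 4 From Formulas to Routes

We use an intermediate problem with $R$ stages. It has integer parameters $1\le\ell\le L$ and $K^*$. Put $L_0=L_R=\ell$, and $L_r=L$ for $0<r<R$. Each stage has a set of *moves*. A move $\sigma$ has an integer *shift* $s_\sigma$ with $|s_\sigma|<L$, an integer *load* $K_\sigma\in[0,L]$, and an integer *cost* $w_\sigma(x)\in[-L,L]$ at each position $0\le x<L$.

**Problem 3 (Cheapest Route)** *A* route *consists of integer positions $0\le x_r<L_r$ for $0\le r\le R$, and a move $\sigma_r$ of each stage $r$, such that*
$$x_r=x_{r-1}+s_{\sigma_r}\ \ (1\le r\le R),\qquad x_R=x_0,\qquad \sum_rK_{\sigma_r}=K^*.$$
*Find a route that minimizes the cost $\sum_r w_{\sigma_r}(x_{r-1})$.*

Fix constants $g\ge k\ge3$ and $0\le g_0\le g$. Let $\varphi$ be a $k$-CNF formula on $n$ variables, with $n$ large. Put $d=\lceil n/(2g+g_0)\rceil$ and $Q=2^d$. After adding dummy variables, split the variables into blocks of $d$ bits:
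$$u_i\ \ (0\le i<g_0),\qquad y_i,\ z_i\ \ (0\le i<g).$$
We regard each block as an integer in $[0,Q)$, and call $i$ the *index* of its variables. Let
$$M=\binom{g-1}{k-1},\qquad A=(M+1)Q,\qquad L=A^g,\qquad \ell=A^{g_0},\qquad K^*=\sum_{i<g}M(Q-1)A^i.$$

There is one *test stage* for each $k$-element set $I$ of indices, so each index belongs to $M$ test stages. A move of this stage chooses values $y_i^I,z_i^I\in[0,Q)$ for all $i\in I$. Its shift is $\sum_{i\in I}y_i^IA^i$ and its load is $\sum_{i\in I}z_i^IA^i$. Its cost at $x$ is
$$\sum_{i\in I}\big((y_i^I)^2+(z_i^I)^2\big)+\text{penalty}.$$

To define the penalty, let $\xi_i$ be digit $i$ of $x$ in base $A$, and let $c_i^I$ be the number of earlier test stages containing $i$. For $i\in I$ with $i<g_0$, put $u_i^I=(\xi_i-c_i^Iy_i^I)\bmod Q$. The penalty is 1 if the values $u_i^I,y_i^I,z_i^I$ falsify a clause whose variables all have their indices in $I$. It is also 1 if this is the first stage and some digit of $x$ is at least $Q$. Otherwise it is 0.

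After the test stages comes one *closing stage* for each index $i$. A move of this stage chooses $y_i,z_i\in[0,Q)$. Its shift is $-My_iA^i$, its load is $M(Q-1-z_i)A^i$, and its cost is $-M(y_i^2+z_i^2)$.

The number of stages is the constant $R=\binom gk+g$. Each stage has between $Q^2$ and $Q^{2k}$ moves. For large $n$, all numbers lie in the required ranges and $L\ge R$.

**Lemma 1** *This instance has a route, and every route has nonnegative cost. A route of cost zero exists if and only if $\varphi$ is satisfiable.*

**Proof.** Take any assignment $(u,y,z)$, and put $u_i=0$ for $i\ge g_0$. Start at $x_0=\sum_iu_iA^i$ and let every move choose the assigned values. Digit $i$ of the position never exceeds $(M+1)(Q-1)<A$, so there are no carries. Before test stage $I$ this digit is $u_i+c_i^Iy_i$, and hence $u_i^I=u_i$. The closing stages restore $x_0$, and the loads add up to $K^*$. We obtain a route, in whose cost the squares cancel. The indices of each clause lie in some $I$, so the cost is zero exactly when the assignment satisfies $\varphi$.

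Now take any route. The conditions on $x_R$ and on the load say that
$$\sum_i\Big(\sum_{I\ni i}y_i^I-My_i\Big)A^i=0,\qquad \sum_i\Big(\sum_{I\ni i}z_i^I-Mz_i\Big)A^i=0.$$
Every coefficient has absolute value less than $A$, while the lowest nonzero coefficient would have to be divisible by $A$. So all coefficients vanish. The cost is therefore
$$\sum_i\sum_{I\ni i}\big((y_i^I-y_i)^2+(z_i^I-z_i)^2\big)+\text{penalties}\ \ge\ 0.$$
If it is zero, then all copies of each block agree and all digits of $x_0$ are below $Q$. The route is then the route of an assignment, and that assignment satisfies $\varphi$. ∎

## 5 From Routes to Time Series

Take an instance of Problem 3 that has a route and satisfies $L\ge R$. We first build a series whose optimal solutions enforce the conditions on $x_R$ and on the load. We then perturb it to enforce the shifts and encode the costs. Throughout, the length $N$ of the series is assumed large.

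### 5.1 Lanes

The series is a union of *lanes*. The lanes have levels $N^2,2N^2,3N^2,\ldots$, and the value of a point is the level of its lane plus a small *offset*. Each point also has a real *time*. Times serve only to order the points and to analyze solutions.

A *pair* occupies a time slot and has two points. The first has offset $+\delta$ and comes $4.9$ after the slot begins. The second has offset $-\delta$ and comes $4.9$ before the slot ends. The slot has length $20-2\delta^2$. We use *light* pairs ($\delta=1$, length 18) and *heavy* pairs ($\delta=2$, length 12).

Define
$$T_0=0,\qquad T_r=T_{r-1}+18L_{r-1}+36L+8.2,\qquad t_r(x)=T_r+18x.$$
Each move $\sigma$ of stage $r$ gets a lane of pairs in consecutive slots, with its first point at time $T_{r-1}$. The lane has three parts:

- a *left wing* of $L_{r-1}$ light pairs;
- a *center* of $3K_\sigma$ heavy pairs followed by $2(L-K_\sigma)$ light pairs;
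- a *right wing* of $L_r$ light pairs.

Number the pairs of each wing from 0. Pair $x$ of the left wing has its first point at time $t_{r-1}(x)$. Pair $x$ of the right wing has its second point at time $t_r(x)$. The center has $2L+K_\sigma$ pairs. Its slots fill an interval $C_r$ of length $36L$, which is the same for all moves of the stage.

For $1\le x<\ell$ we add two more lanes, the *front triple* $x$ (with $r=0$) and the *back triple* $x$ (with $r=R$). A triple has three points of offset 0, at times $t_r(x-1)$, $t_r(x-1)+9$ and $t_r(x)$.

All times are multiples of $0.1$ and lie in $[0,T]$, where $T=t_R(\ell-1)$. Every lane outside stage $r$ lies entirely before or entirely after $C_r$. We sort the points by time. Ties are broken by lane, in this order: the front triples by number, the lanes of stages $1,\ldots,R$, and the back triples by number.

Positions $0\le x_r<L_r$ and moves $\sigma_1,\ldots,\sigma_R$, whether or not they form a route, define a solution with the following buckets:

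- the front triples $1,\ldots,x_0$;
- for each $r$, the points of lane $\sigma_r$ with times in $[t_{r-1}(x_{r-1}),\,t_r(x_r)]$;
- the back triples $x_R+1,\ldots,\ell-1$.

The tie-breaking rule makes these buckets consecutive. Their number is $R+\ell-1+x_0-x_R$. When $x_0=x_R$, the number of kept points is
$$3(\ell-1)+2\sum_{r=1}^R(L_{r-1}+2L+1)+2\sum_{r=1}^RK_{\sigma_r}.$$
Call such a solution *canonical* if $x_0=x_R$ and the total load is $K^*$. Let $m$ be the number of points that a canonical solution keeps, and set
$$b=R+\ell-1,\qquad\kappa=N-m.$$
When $\ell=1$, we also consider Problem 2 with $B=R+\kappa$.

### 5.2 Optimal Solutions Are Canonical

For a nonempty set $Y$ within one lane, let $\mathrm{span}(Y)$ be the time from its first point to its last. Define its *surplus* to be
$$10|Y|-F(Y)-\mathrm{span}(Y).$$
A single point has surplus 10. A whole triple has surplus 12, and a proper part of a triple has surplus at most 11.

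**Lemma 2** *Let $Y$ be a set of at least two points in the lane of a move. If $Y$ is a union of consecutive pairs, its surplus is $9.8$. Otherwise its surplus is at most $9.5$.*

**Proof.** Let $h$ be the mean offset of $Y$, so that $10|Y|-F(Y)$ is the sum of $10-(v-h)^2$ over the offsets $v$ in $Y$. Consider the pairs from the first one that meets $Y$ to the last. Call the first pair *ragged* if $Y$ contains only its second point. Call the last pair *ragged* if $Y$ contains only its first point. Suppose that $\rho$ pairs are ragged, $p$ pairs are contained in $Y$, and $q$ pairs are neither.

A pair contained in $Y$ contributes its slot length minus $2h^2$ to the sum. Each of the $q$ pairs contributes at most 10, which is at most its slot length minus 2. The span is the total slot length of the $p+q$ pairs that are not ragged, plus $4.9\rho$, minus $4.9(2-\rho)$. Hence the surplus is at most
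$$9.8+0.2\rho-2q-2ph^2-\sum_{\text{ragged}}(v-h)^2,$$
with equality when $q=0$. There are four cases.

- If $q\ge1$, the bound is at most $8.2$.
- If $q=p=0$, then $Y$ consists of two points whose offsets differ by at least 2. The bound is again at most $8.2$.
- If $q=0$ and $p,\rho\ge1$, use $2p\ge\rho$ and $(v-h)^2+h^2\ge v^2/2\ge1/2$. The bound is at most $9.8-0.3\rho$.
- If $q=\rho=0$, then $Y$ is a union of consecutive pairs, $h=0$, and the surplus is $9.8$. ∎

**Lemma 3** *Every canonical solution has error $E_0=10m-T-9.8R-12(\ell-1)$. Every other feasible solution of Problem 1 has error at least $E_0+0.1$. If $\ell=1$, the same holds for the feasible solutions of Problem 2 that have no one-point bucket.*

**Proof.** Call a solution *pure* if each bucket lies within one lane. A pure solution has error at most $4N$, and any other solution has error $\Omega(N^4)$. So we need only consider pure solutions.

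Take one with $j$ buckets and $m'$ kept points. Call a bucket *long* if it has at least two points and lies in the lane of a move. Let $j_1$ be the number of long buckets. The *defect* of a bucket is $9.8$ minus its surplus if it is long, and $12$ minus its surplus otherwise. Each defect is either zero or at least $0.3$. Let $\Delta$ be the sum of the defects.

The time intervals spanned by the buckets have disjoint interiors. Let $G$ be the length of the part of $[0,T]$ that they leave uncovered. Summing the definition of surplus over the buckets shows that the error is
$$10m'-(T-G)-(12j-2.2j_1-\Delta).$$
Equivalently,
$$\text{error}-E_0=10(m'-m)+12(b-j)+2.2(j_1-R)+G+\Delta.\tag{1}$$
For a canonical solution, every term on the right is zero.

In Problem 1 we have $m'\ge m$ and $j\le b$. If some stage $r$ has no long bucket, then $C_r$ is uncovered, and the right side of (1) is at least $36L-2.2R\ge1$. Otherwise $j_1\ge R$, and every term is either zero or at least $0.1$.

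In Problem 2 we have $b=R$ and $j=j_1$, and the budget gives $m'-m\ge j-R$. The right side of (1) becomes
$$10(m'-m-j+R)+0.2(j-R)+G+\Delta.$$
The same two cases apply.

It remains to consider the case where all terms vanish. Then $j=b$ and $m'=m$. Each stage has exactly one long bucket, which is a union of consecutive pairs. All other buckets are whole triples, and $[0,T]$ is covered.

The bucket of stage $r$ must cover $C_r$. It therefore starts at some time $t_{r-1}(\cdot)$ and ends at some time $t_r(\cdot)$. No triple lies between $C_1$ and $C_R$, so the buckets of consecutive stages meet at a common time $t_r(x_r)$. The time before the first long bucket is covered by front triples, and the time after the last is covered by back triples. The solution thus has the form described in Section 5.1. Finally, $j=b$ gives $x_0=x_R$, and $m'=m$ gives total load $K^*$. ∎

### 5.3 Encoding Shifts and Costs

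Let $\eta=N^{-4}$ and $\Omega_0=2RL+1$. Since $N\ge4RL$, we have $\Omega_0\le N$. In the lane of a move $\sigma$, let $Y_x^-$ consist of the center and the left-wing pairs numbered $x$ or higher. Let $Y_x^+$ consist of the right-wing pairs $0,\ldots,x$. All these sets have mean offset 0. Write $F^\circ$ for their present errors. We change the offsets in the wings so that, for every $x$,
$$\begin{aligned}
\mathrm{mean}(Y_x^-)&=\eta(x+s_\sigma), & F(Y_x^-)&=F^\circ(Y_x^-)+\eta^2w_\sigma(x)/\Omega_0,\\
\mathrm{mean}(Y_x^+)&=\eta x, & F(Y_x^+)&=F^\circ(Y_x^+).
\end{aligned}$$

To see that this is possible, note that these equations prescribe the sum and the sum of squares of the offsets in each set. Each set arises by adding one light pair to the previous set, to the center, or to the empty set. That pair must have sum $O(N^2\eta)$ and sum of squares $2+O(N^3\eta^2)$. So it can be given offsets $a\pm\delta$ with $a=O(N^{-2})$ and $\delta=1+O(N^{-4})$.

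For a fixed solution, the square root of the error is the norm of an orthogonal projection of the vector of values. It therefore changes by at most the norm of the perturbation, which is $O(N^{-3/2})$. The error of each pure solution changes by $O(1/N)$, and the other solutions still have error $\Omega(N^4)$. The gap in Lemma 3 thus remains at least $0.05$.

For disjoint sets $Y$ and $Y'$,
$$F(Y\cup Y')=F(Y)+F(Y')+\frac{|Y||Y'|}{|Y|+|Y'|}\big(\mathrm{mean}(Y)-\mathrm{mean}(Y')\big)^2.$$
The fraction is at least 1 when both sets have at least two points. In a canonical solution, the bucket of stage $r$ is $Y^-_{x_{r-1}}\cup Y^+_{x_r}$. The error of the solution is now
$$E_0+\eta^2\Big(\frac1{\Omega_0}\sum_rw_{\sigma_r}(x_{r-1})+\sum_r\lambda_r\,(x_{r-1}+s_{\sigma_r}-x_r)^2\Big),\qquad\lambda_r\ge1.\tag{2}$$
For a route, the expression in parentheses is the route's cost divided by $\Omega_0$, which is at most $RL/\Omega_0$. If some shift is violated, it is at least $1-RL/\Omega_0=(RL+1)/\Omega_0$. Among the solutions covered by Lemma 3, those given by cheapest routes therefore beat all others by at least $\eta^2/\Omega_0\ge N^{-9}$.

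Last, we multiply all values by $N^{12}$ and replace each by an integer within distance 1. Measured before scaling, this changes the error of each pure solution by $O(N^{-11})$, by the same projection argument. After scaling, the gap is therefore $\Omega(N^{15})$.

**Lemma 4** *Suppose each stage has at most $Z$ moves. The construction takes $N\,\mathrm{polylog}\,N$ time and gives a separated instance of Problem 1, with $N=O(RZL)$, $b=R+\ell-1$ and integer values in $[0,N^{16}]$. A cheapest route can be read in linear time from the deviant set of any solution whose error is within 1 of the optimum. If $\ell=1$, the same holds for Problem 2.*

**Proof.** In Problem 2, first turn every one-point bucket into a deviant. This changes neither the storage nor the error. In both problems, a solution within 1 of the optimum is then the canonical solution of a cheapest route.

Before scaling, its kept points are within 3 of their bucket means. A deviant inside one of its buckets belongs to another lane, and is at least $N^2-6$ from the mean. So the instance is separated.

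To read the route, cut the kept points into maximal runs from a single lane, and discard the runs of length one. In Problem 1 the runs are exactly the buckets. In Problem 2 the other buckets cover $[0,T]$, so each one-point bucket sits at one of the times $t_r(x_r)$. A lane has at most one point at any time, so the one-point buckets are exactly the discarded runs. ∎

### 5.4 The Lower Bounds

We can make the budgets small relative to the length by *padding*. Append $P\ge N+2$ points of value $N^{20}$, and increase $b$ (or $B$) by one. The new points cannot all be deviants. A bucket that mixes old and new points has error $\Omega(N^{40})$, whereas the optimum is $O(N^{25})$. So a solution within 1 of the optimum spends a bucket on the new points, and restricts to a solution within 1 of the optimum for the old instance. Conversely, an old optimum extends to a new one by adding a bucket of error zero. The padded instance is therefore separated as well.

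**Theorem 1** *Assume SETH, and fix $\varepsilon,\theta>0$. The following hold even for separated instances with $O(\log N)$-bit values and with $\kappa\le\theta N$ (in Problem 2, $B\le\theta N$).*

*(a) For each fixed $0<\beta\le1$, Problem 1 with $b\le N^\beta$ cannot be solved in $O(N^{2+\beta-\varepsilon})$ time.*

*(b) Problem 1 cannot be solved in $f(b)N^{2-\varepsilon}$ time, for any function $f$.*

*(c) Problem 2 cannot be solved in $O(N^{2-\varepsilon})$ time.*

**Proof.** We may assume $\varepsilon<1$. Put $\beta=0$ in parts (b) and (c). Given $k\ge3$, choose $g=\lceil(12k+2)/\varepsilon\rceil$ and $g_0=\lfloor\beta g\rfloor$. Apply Lemmas 1 and 4 to a $k$-CNF formula, and pad the series to a constant multiple of its length so that the condition on $\theta$ holds. Then
$$Q^{g+2}\le N=O(Q^{g+2k}),\qquad b=O(Q^{g_0}).$$
In part (a), $b\le N^\beta$ for large $n$. In parts (b) and (c), $\ell=1$ and the number of buckets is a constant depending only on $k$ and $\varepsilon$.

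An algorithm with the excluded running time finds a cheapest route, and so decides the formula, in time $N^{2+\beta-\varepsilon}\,\mathrm{poly}(n)$. Now
$$(g+2k)(2+\beta-\varepsilon)\le 2g+g_0+1+6k-\varepsilon g\le 2g+g_0-\frac{\varepsilon g}2\le\Big(1-\frac\varepsilon6\Big)(2g+g_0),$$
and $Q^{2g+g_0}=O(2^n)$. Thus $k$-SAT is solved in time $2^{(1-\varepsilon/6)n}\,\mathrm{poly}(n)$ for every $k$, contradicting SETH. ∎

Part (a) also applies to the Consensus Deviants problem of [JKM99]. That problem becomes Problem 1 when each of its parameter ranges contains a single value.

Longer padding gives a bound for smaller budgets.

**Corollary 1** *Assume SETH, and fix $1/3<\gamma\le1$ and $\varepsilon>0$. Problem 1 with $b,\kappa\le N^\gamma$ cannot be solved in $O(N^{3\gamma-\varepsilon})$ time.*

**Proof.** Take an instance from Lemma 4 with $g_0=g$, of length $N'$, and pad it with $\lceil N'^{1/\gamma}\rceil+2$ points. Building and solving the padded instance would take time $O(N'^{3-\varepsilon'})$ for some $\varepsilon'>0$, since $1/\gamma<3$. The proof of Theorem 1(a) with $\beta=1$ rules this out. ∎

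In this range, then, the factor $b\kappa^2$ in the bound $O(N^2b\kappa^2)$ is by itself a lower bound, up to a factor $N^{o(1)}$.

## 6 Algorithms

We now match Theorem 1 on separated instances. We count arithmetic operations, comparisons and square roots at unit cost, and return to the word RAM at the end.

### 6.1 Batches of Buckets

We need a routine that chooses the best left end for many buckets at once.

**Lemma 5** *Given at most $n$ convex parabolas $P_p$ and at most $n$ queries $(\alpha,S)$ with $\alpha>0$, the values*
$$\min_p\ \min_{|h|\le U}\ \big(P_p(h)+\alpha h^2-2Sh\big)$$
*and their minimizers can be computed in $O(n\log^2n)$ operations.*

**Proof.** The lower envelope of the parabolas has at most $2n-1$ arcs and can be built in $O(n\log n)$ operations [SA95]. Let $\mu_e(\alpha,S)$ be the minimum of the objective over the closed arc $e$. It can be evaluated in constant time.

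We solve the problem recursively for a set of arcs and a set of queries. A single query is answered by scanning the arcs. Otherwise, split the queries into two halves at their median $\alpha_0$ of $\alpha$.

The derivative of $\mu_e(\alpha_0,S)$ in $S$ is $-2$ times the minimizing $h$. So if $e$ lies to the left of $e'$, then $\mu_e(\alpha_0,\cdot)-\mu_{e'}(\alpha_0,\cdot)$ is nondecreasing. Each function $\mu_e(\alpha_0,\cdot)$ has at most three linear or quadratic pieces. The usual stack scan therefore finds their lower envelope in linear time. Call the arcs on it *exposed*, and list them from left to right as $e_1,e_2,\ldots$. Choose $S_1\le S_2\le\cdots$ so that $e_i$ is optimal for $(\alpha_0,S_i)$, say at the point $h_i$.

*A query with $\alpha\le\alpha_0$ needs only exposed arcs.* This is clear if $\alpha=\alpha_0$. Otherwise, let $h^*$ be optimal for the query, and add $(\alpha_0-\alpha)(h-h^*)^2$ to its objective. Up to a constant, we get the objective of a query with first coordinate $\alpha_0$, whose only optimal $h$ is $h^*$. An exposed arc attains that optimum. It does so at $h^*$, so it is optimal for the original query too.

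*For a query with $\alpha\ge\alpha_0$, binary search finds the best exposed arc.* The objective equals that of $(\alpha_0,S_i)$ plus the convex function $(\alpha-\alpha_0)h^2-2(S-S_i)h$. The derivative of this function at $h_i$ is $2(\psi_i-S)$, where $\psi_i=S_i+(\alpha-\alpha_0)h_i$ is nondecreasing in $i$. If $\psi_i\ge S$, no point with $h\ge h_i$ beats $e_i$. If $\psi_i\le S$, no point with $h\le h_i$ does. So it suffices to locate $S$ among the $\psi_i$ and test the one or two adjacent arcs.

We recurse on the lower half of the queries with the exposed arcs. We recurse on the upper half with the other arcs, and compare each answer with the result of the binary search. Each arc enters one recursive call. There are $O(\log n)$ levels, each costing $O(n\log n)$. ∎

### 6.2 The Dynamic Program

Let $\tau$ be as in Definition 1 for an optimal solution. We may assume $\tau=O(U)$. By trying $O(\log N)$ powers of two, we may also assume that we know $\tau'$ with $\tau\le\tau'<2\tau$. A *band* is an interval $[c-1.5\tau',\,c+1.5\tau']$, where $c$ is a multiple of $\tau'$. Each value lies in at most four bands.

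For a bucket of the separated solution, choose $c$ within $\tau'/2$ of its mean. The kept points lie in this band. The deviants inside the bucket do not, because $4\tau-\tau'/2>1.5\tau'$. We may therefore restrict attention to buckets that consist of all points of one band within some interval of indices.

Let $E(i,j,k)$ be the least error of such a solution for $v_1\cdots v_i$ with exactly $j$ buckets and $k$ deviants. We have $E(0,0,0)=0$, and infeasible entries are infinite. Making $v_i$ a deviant gives the candidate $E(i-1,j,k-1)$.

Now let a band contain the points with indices $i_1<i_2<\cdots$, and put $d_p=i_p-p$. Its bucket from $i_p$ to $i_q$ encloses $d_q-d_p$ deviants. This gives $E(i_q,j,k)$ the candidate
$$E(i_p-1,\ j-1,\ k-d_q+d_p)+F(\{v_{i_p},v_{i_{p+1}},\ldots,v_{i_q}\}).\tag{3}$$
Once we fix the band, $j$ and $\zeta=k-d_q$, the first term of (3) depends only on $p$.

We fill the table by divide and conquer on $i$. For an interval of indices, we complete its left half, process all candidates (3) with $i_p$ in the left half and $i_q$ in the right half, and then complete the right half. At a single index, we process the deviant candidate and the candidate with $p=q$.

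Group the crossing candidates by band, $j$ and $\zeta$. In one group, $p$ supplies the parabola
$$P_p(h)=E(i_p-1,\,j-1,\,\zeta+d_p)+\sum(v-h)^2,$$
where the sum runs over the points of the band from $i_p$ to the end of the left half. We omit $p$ if this table entry is infinite or out of range. Each $q$ with $0\le\zeta+d_q\le\kappa$ supplies a query. Here $\alpha$ and $S$ are the number and the sum of the points of the band from the start of the right half to $i_q$. Adding their sum of squares to the answer from Lemma 5 gives the best candidate (3). Each point takes part in $O(b\kappa)$ groups.

**Theorem 2** *On separated instances, Problem 1 can be solved in $O(Nb\kappa\log^4N)$ operations, and Problem 2 in $O(NB\log^4N)$ operations.*

**Proof.** The groups for an interval of $n$ indices have total size $O(nb\kappa)$, and can be formed by sorting. Lemma 5 contributes a factor $\log^2N$. The recursion on $i$ and the choice of $\tau'$ contribute a factor $\log N$ each. Every finite entry is the error of an actual solution, and for the right $\tau'$ the separated optimum is among the solutions considered. Backtracking from the best entry with $i=N$ recovers an optimal solution.

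For Problem 2, replace $(j,k)$ by the total storage $t=j+k$. The first term of (3) becomes $E(i_p-1,\,t-1-d_q+d_p)$, and we group by band and by $t-d_q$. Each point now takes part in $O(B)$ groups. ∎

On a word RAM we can round each table entry to a multiple of $N^{-3}$. Every number computed is then algebraic, of bounded degree and with $O(\log N)$ bits. The overhead is at most polylogarithmic, and the solution returned is within 1 of the optimum. By Lemma 4, Theorem 1 already holds at this accuracy, so the upper and lower bounds also meet in that model.

## 7 Conclusion

Under SETH, finding $\kappa$ optimal deviants for up to $N^\beta$ buckets requires exponent $2+\beta$ when $\kappa$ may be linear in $N$. With a shared budget that may be linear in $N$, it requires exponent 2. Both exponents are attained on separated instances.

Two questions remain. First, Theorem 2 uses separation, and we have not determined whether arbitrary series can be handled in time close to $Nb\kappa$. Second, when $\kappa$ is polynomially smaller than $N$, padding gives only the bound of Corollary 1, and we have not shown that the full product $Nb\kappa$ is necessary. Our hard instances have an inverse polynomial relative gap, so they do not rule out fast approximation schemes.
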